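# Declipping arbitrary images: Sharp linearization rates for normal and normal-mixture noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise that enters a sensor before saturation leaves a trace of the intensities above the clipping level. We determine how accurately this trace can be read when nothing is known about the image except a bound on its overexposure. For one clipping level and any normal scale-mixture noise with exponential tails, we find, up to logarithmic factors, the minimax mean squared error for the average intensity of $n$ pixels. It is an explicit functional of the characteristic function of the noise, and it is attained by a pointwise transformation that linearizes the sensor. For normal noise and overexposure $\tau\cdot\frac2\pi\sigma\sqrt{\log n}$, $\tau>0$, the error is $\sigma^2n^{-\Gamma(\tau)+o(1)}$, where $\Gamma$ is the tail of the semicircle distribution. The same law holds for doubly clipped data with signal-dependent normal noise whose level is $o(1/\sqrt{\log n})$. Consequently, for any blind-spot denoising filter, the best declipping inverse in a low-dimensional linear family can be learned from one clipped image, with the optimal error exponent and without knowing the variance of the filter's output.

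*Key words:* clipping; censoring; overexposure; dynamic range; sensor linearization; signal-dependent noise; minimax estimation; spectral factorization.

## 1. Introduction

A sensor that saturates at level 1 does not erase all information about larger intensities, because noise occasionally brings an overexposed pixel back into range. Foi [7] turned this into a practical method: denoise the clipped image, then invert the map from the true intensity to the expectation of the clipped one. On a smooth test image he gained about five noise standard deviations of range, and he proposed the method for linearizing the response of a sensor.

Two questions remain from that work. First, the method needs smoothness, since the inverse is nonlinear and is applied after averaging. It is not clear how much range is due to the noise itself and how much to the assumption on the image. Second, the inverse is unstable and can make the estimate worse. Foi asks for an optimal inverse, and notes that it would seem to need the pointwise variance of the denoised image, which filters do not normally return [7, Section 5].

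We answer the first question by giving the exact rate at which a clipping sensor can be linearized, uniformly over all images with a given bound on the overexposure. For a single clipping level and normal scale-mixture noise with exponential tails, the rate is given by one formula, (6) below, up to logarithmic factors. For normal noise the formula becomes a semicircle law. Any fixed overexposure allows a mean squared error $n^{-1/2+o(1)}$, and the exponent falls to zero at $\frac2\pi\sqrt{\log n}$ standard deviations. We extend this law to the doubly clipped heteroskedastic model of [7], [8] in a small-noise regime. We answer the second question for blind-spot filters: the linearized data can replace the unknown image when the inverse is fitted.

The proofs rest on one observation. Suppose that a perturbation of the intensity histogram lies below $A$ and, after convolution with the noise, is invisible below the clipping level, taken here as $0$. Then its autocorrelation, convolved with the noise, is confined to $[-A,A]$. Spectral factorization reverses this step. Declipping is thereby reduced to an extremal problem for entire functions of exponential type, of the kind studied by Beurling and Malliavin [3], which we solve up to logarithmic factors.

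The closest general theory is that of Donoho and Liu [6] and Polyanskiy and Wu [11]. They express the minimax risk of a linear functional as a modulus of continuity. In [11] it is also shown that averaging a pointwise transformation attains this risk, and the modulus is evaluated for other extrapolation problems, such as the unseen-species problem [10]. Our use of duality follows these works; what is new is the value of the modulus for clipping. Tai and Aragam [15] learn censored normal mixtures with $k$ components at a cost exponential in $k$, whereas an arbitrary image has no such bound on its number of intensities. Sechaud et al. [13] learn to declip from clipped data alone, assuming that the signals are invariant to changes of amplitude. For quantizers that do not saturate, linearization is classically described through the characteristic function of the dither [12]; formula (6) plays this role for saturation.

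Section 2 defines the models and the risks. Section 3 states the results, Section 4 evaluates them for particular noises, and Section 5 discusses their limits. The proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Singly clipped observations

Let $X$ be a set of $n$ pixels and let $y:X\to Y$ be a deterministic image. In *Model S* we observe

$$\tilde z(x)=\min\{z(x),1\},\qquad z(x)=y(x)+\sigma\xi(x),\qquad Y=(-\infty,\,1+A\sigma].\tag{1}$$

Thus $A$ bounds the overexposure in units of the known standard deviation $\sigma$. The $\xi(x)$ are independent copies of $\xi=\sqrt V\,\nu$, where $\nu\sim\mathcal N(0,1)$ is independent of $V>0$ and $E\{V\}=1$. We assume that the law of $\xi$ is known and that $E\{e^{c|\xi|}\}<\infty$ for some $c>0$. Normal, logistic and Laplace noise are of this form [1]. The density of $\xi$ is denoted by $\wp$. Its characteristic function is $\hat\wp(\omega)=E\{e^{-V\omega^2/2}\}$.

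### 2.2. Doubly clipped heteroskedastic observations

*Model D* is the model of [7]:

$$\tilde z(x)=\max\{0,\min\{z(x),1\}\},\qquad z(x)\sim\mathcal N\big(y(x),\sigma^2(y(x))\big)\ \text{ independent}.\tag{2}$$

We take $\sigma(y)=s_n\sigma_0(y)$, where $s_n\sqrt{\log n}\to0$ and $\sigma_0$ is a fixed function, positive and continuous on a neighborhood of $[0,1]$. An example is $\sigma_0(y)=\sqrt{ay+b}$ with $a\ge0$ and $b>0$. For a fixed $\tau>0$, the range is

$$Y=\big[-\tau H\sigma(0),\ 1+\tau H\sigma(1)\big],\qquad H=\tfrac2\pi\sqrt{\log n}.\tag{3}$$

### 2.3. Linearization and its cost

A linear sensor would let us measure the average $\bar y=\frac1n\sum_xy(x)$ whatever the image. For a clipping sensor, the best accuracy of any estimator $\hat m$ is

$$R_n=\inf_{\hat m}\ \sup_{y:X\to Y}E\big\{(\hat m(\tilde z)-\bar y)^2\big\}.\tag{4}$$

We score a pointwise transformation $f$ by its nonlinearity and its noise:

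$$Q_n(f)=\sup_{y\in Y}\big(E\{f(\tilde z)|y\}-y\big)^2+\frac1n\sup_{y\in Y}\operatorname{var}\{f(\tilde z)|y\},\qquad Q_n=\inf_fQ_n(f).\tag{5}$$

Averaging $f(\tilde z)$ shows that $R_n\le Q_n$. The same $f$ serves every weighted average whose weights are at most $1/n$ in modulus.

### 2.4. Conventions

Logarithms are natural, $u_+=\max\{u,0\}$, and $\epsilon=n^{-1/2}$. The density of $\mathcal N(0,s^2)$ is $\phi_s$, and $\phi=\phi_1$. The Fourier transform is $\hat d(\omega)=\int e^{i\omega t}d(t)\,dt$. For a signed measure, $\|\cdot\|$ is the total variation norm; for an image, it is the Euclidean norm. All maps are measurable.

## 3. Declipping arbitrary images

### 3.1. The rate for general noise

Let $W(\omega)=\max\{\hat\wp(\omega),n^{-1/2}\}$ and define

$$K_n(A)=\inf_{k\ge0}\ \exp\left\{kA+\frac2\pi\int_0^{\pi/2}\log W\!\left(\frac{k}{\sin\vartheta}\right)d\vartheta\right\}.\tag{6}$$

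**Theorem 1.** *In Model S there are $C$ and $n_0$, depending only on the law of $\xi$, such that for $n\ge n_0$ and $1/\log n\le A\le\log n$,*

$$(\log n)^{-C}K_n(A)\ \le\ \frac{R_n}{\sigma^2}\ \le\ \frac{Q_n}{\sigma^2}\ \le\ C(\log n)^2K_n(A).$$

The infimum in (6) can be evaluated. Let $\Psi=-\log\hat\wp$, let $\Omega>0$ solve $\hat\wp(\Omega)=n^{-1/2}$, and put

$$\alpha(k)=\frac2\pi\int_k^\Omega\frac{\Psi'(\omega)\,d\omega}{\sqrt{\omega^2-k^2}},\qquad0\le k\le\Omega.\tag{7}$$

This function decreases from $\alpha(0)$ to $0$. Let $\kappa$ be its inverse, extended by zero beyond $\alpha(0)$. By Lemma A.1.1,

$$K_n(A)=\exp\left\{-\int_A^\infty\kappa(\lambda)\,d\lambda\right\}=n^{-1/2}\exp\left\{\int_0^A\kappa(\lambda)\,d\lambda\right\}.\tag{8}$$

Thus $K_n(A)$ starts at $n^{-1/2}$ and reaches $1$ at

$$\alpha(0)=-\frac2\pi\int_0^\infty\frac{\log W(\omega)}{\omega^2}\,d\omega .$$

By Bode's gain–phase relation [4], this range is the zero-frequency group delay of the minimum-phase filter with gain $W$.

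### 3.2. Signal-dependent normal noise

Define the tail of the semicircle distribution,

$$\Gamma(\tau)=\frac2\pi\int_\tau^\infty\sqrt{(1-t^2)_+}\,dt .\tag{9}$$

**Theorem 2.** *In Model D, for every fixed $\tau>0$, both $R_n$ and $Q_n$ are equal to $s_n^2\,n^{-\Gamma(\tau)+o(1)}$ as $n\to\infty$.*

Hence the error is smaller than the noise variance by a power of $n$ if and only if $\tau<1$. The transformation used in the proof differs from the identity only within $O(\sqrt{\log n})$ standard deviations of the two clipping levels.

### 3.3. A plug-in optimal inverse

Let $X_1,\dots,X_J$ be a partition of $X$. Following [2], we call a filter $\mathbf D$ *blind-spot* if its output on each $X_j$ depends only on the data outside $X_j$. Any black-box filter yields such a filter when it is run $J$ times, each time with one set $X_j$ filled in from the remaining pixels.

Fix real functions $\psi_1\equiv1,\psi_2,\dots,\psi_m$. They may include splines, the identity, and a truncated version of the declipping map of [7]. Let $\mathcal V$ be the data-dependent space of images of the form

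$$x\longmapsto\sum_{i=1}^mc_{ji}\,\psi_i\big(\mathbf D(\tilde z)(x)\big),\qquad x\in X_j,$$

and let $\Pi$ be the orthogonal projection onto $\mathcal V$. The best inverse in this family produces $\Pi y$, which requires the true image. The excess error of an estimate $\hat y$ is

$$\mathcal E(\hat y)=\sup_{y:X\to Y}\ \frac1nE\big\{\|\hat y-y\|^2-\|\Pi y-y\|^2\big\}.$$

**Theorem 3.** *In either model, and for every blind-spot filter, the estimate $\hat y=\Pi f(\tilde z)$ satisfies $\mathcal E(\hat y)\le Jm\,Q_n(f)$. Every estimate with values in $\mathcal V$ satisfies $\mathcal E(\hat y)\ge R_n$.*

If $Jm=n^{o(1)}$, the least possible excess error is therefore $\sigma^2K_n(A)\,n^{o(1)}$ under the hypotheses of Theorem 1, and $s_n^2n^{-\Gamma(\tau)+o(1)}$ under those of Theorem 2. The procedure is a least-squares regression of $f(\tilde z)$ on functions of the denoised image. It uses neither the bias nor the variance of the filter.

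## 4. Examples

### 4.1. Normal noise

Here $\Omega=\sqrt{\log n}$ and $\alpha(k)=\frac2\pi\sqrt{\Omega^2-k^2}$. Hence $\kappa(\lambda)=\Omega\sqrt{(1-\lambda^2/H^2)_+}$, and (8) gives

$$K_n(\tau H)=n^{-\Gamma(\tau)}.\tag{10}$$

| $\tau$ | 0 | 0.25 | 0.5 | 0.75 | 0.9 | 1 |
|---|---|---|---|---|---|---|
| $\Gamma(\tau)$ | 0.500 | 0.343 | 0.196 | 0.072 | 0.019 | 0 |

For fixed $A>0$, the risk is $\sigma^2n^{-1/2}e^{A\sqrt{\log n}}$ up to logarithmic factors, compared with $\sigma^2/n$ without clipping. By Jensen's inequality, $\hat\wp(\omega)\ge e^{-\omega^2/2}$ for every noise in our class. Normal noise therefore has the smallest $K_n(A)$ for all $n$ and $A$.

A flat image keeps producing unsaturated samples up to about $\sqrt{2\log n}$ standard deviations. For $n=512^2$ this number is $5.0$, which is comparable to the extension observed in [7] on a smooth image of that size, whereas $H=2.25$. Asymptotically, polynomial accuracy without assumptions on the image is available over the fraction $\sqrt2/\pi\approx0.45$ of the flat-image range.

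### 4.2. Logistic and Laplace noise

For logistic noise, $\hat\wp(\omega)=\sqrt3\,\omega/\sinh(\sqrt3\,\omega)$. Replacing $\Psi$ by $\sqrt3|\omega|$ changes $\log W$ uniformly by $O(\log\log n)$, and hence changes (6) by a power of $\log n$. For this linear $\Psi$, the computation in Lemma A.1.1 gives $\kappa(\lambda)=\Omega/\cosh\frac{\pi\lambda}{2\sqrt3}$ with $\Omega=\frac{\log n}{2\sqrt3}$. Up to logarithmic factors, the risk at a fixed $A>0$ is therefore

$$\sigma^2\,n^{-\frac2\pi\arctan\exp\left(-\frac{\pi A}{2\sqrt3}\right)} .$$

Each overexposure now has its own exponent.

For Laplace noise, $\alpha(k)\le2/\sqrt{2+k^2}$. Thus $K_n(A)$ stays bounded away from zero for each $A>0$, and no polynomial rate is possible. Among these three noises, the one with the lightest tail reaches farthest beyond saturation.

## 5. Discussion and conclusions

Within the class considered, the characteristic function of the noise determines how well a saturating sensor can be linearized. A pointwise transformation applied before averaging is optimal up to logarithmic factors, and it supplies the reference needed to fit a declipping inverse.

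The results have several limits. They concern rates: the logarithmic factors are not optimized, they may dominate at ordinary image sizes, and we report no experiments. Where $K_n(A)=1$, we exclude polynomial rates but not logarithmic ones. The transformation $f$ is obtained from a linear feasibility problem that does not involve the image, and we give no closed form for it. It amplifies errors in the noise law, so exact Poisson or quantized data need a separate analysis. Finally, the benchmark in Theorem 3 is the best inverse for the blind-spot filter, which may differ from the best inverse for the filter before masking.

## A. Appendix

We first solve the extremal problem behind (6), then prove the two halves of Theorem 1, and finally prove Theorems 2 and 3.

In Model S we shift and scale so that $\sigma=1$, the clipping level is $0$, and the intensity is $t\le A$. Throughout, $n$ is large. The letters $c,C$ denote positive constants, and $\Lambda$ denotes a quantity of the form $(\log n)^C$; all may change from line to line. In Sections A.1–A.3 they depend only on the law of $\xi$.

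### A.1. An extremal problem for entire functions

The function $\Psi$ increases from $0$ to $\infty$ on $[0,\infty)$, and

$$\frac{\Psi'(\omega)}{\omega}=\frac{E\{Ve^{-V\omega^2/2}\}}{E\{e^{-V\omega^2/2}\}}.$$

The right side is positive and equals $1$ at $0$. It is nonincreasing, since its derivative with respect to $\omega^2/2$ is minus a variance. Substituting $\omega^2=k^2+s^2$ in (7) shows that $\alpha$ is continuous and strictly decreasing on $[0,\Omega]$. We set $\alpha=0$ beyond $\Omega$.

**Lemma A.1.1.** *For real $\omega$,*

$$\log W(\omega)=\log\epsilon+\int_0^\infty\sqrt{(\kappa(\lambda)^2-\omega^2)_+}\;d\lambda.\tag{11}$$

*Moreover, (8) holds. In particular $\epsilon\le K_n(A)\le1$.*

*Proof.* For $|\omega|\ge\Omega$ the integral vanishes. For $0\le\omega<\Omega$, Fubini's theorem turns it into

$$\int_\omega^\Omega\frac{k\,\alpha(k)\,dk}{\sqrt{k^2-\omega^2}}=\frac2\pi\int_\omega^\Omega\Psi'(u)\int_\omega^u\frac{k\,dk}{\sqrt{(u^2-k^2)(k^2-\omega^2)}}\,du=\Psi(\Omega)-\Psi(\omega),$$

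because the inner integral is $\pi/2$. This proves (11). At $\omega=0$ it gives $\int_0^\infty\kappa=\frac12\log n$.

Next, $-\log W(\omega)=\int_0^{\min\{\omega,\Omega\}}\Psi'$ for $\omega\ge0$. Hence

$$-\frac2\pi\int_0^{\pi/2}\log W\!\left(\frac k{\sin\vartheta}\right)d\vartheta=\frac2\pi\int_0^\Omega\Psi'(u)\arcsin\min\{1,k/u\}\,du=\int_0^k\alpha .$$

Since $\alpha$ is nonincreasing,

$$-\log K_n(A)=\sup_k\int_0^k(\alpha-A)=\int_0^\infty(\alpha-A)_+=\int_A^\infty\kappa.\qquad\square$$

For $k\ge0$ and $\zeta\in\mathbb C$, let $M_k(\zeta)=\operatorname{Re}\sqrt{k^2-\zeta^2}$, taking the root with nonnegative real part. Put

$$U_A(\zeta)=\log\epsilon+\int_0^AM_{\kappa(\lambda)}(\zeta)\,d\lambda,\qquad\delta=(\log n)^{-2}.$$

Superpositions of this kind are familiar from the work of Buyarov and Rakhmanov [5] on equilibrium measures.

**Lemma A.1.2.** *Let $\Sigma=\{\omega\in\mathbb R:|\omega|\ge\kappa(A)\}$.*

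(a) *$U_A$ is continuous and subharmonic on $\mathbb C$, and harmonic off $\Sigma$.*

(b) *$\log\epsilon\le U_A(\zeta)-A|\operatorname{Im}\zeta|\le U_A(0)=\log K_n(A)$.*

(c) *$U_A\le\log W$ on $\mathbb R$, with equality on $\Sigma$.*

(d) *If $A\le\log n$, the oscillation of $U_A$ on any disc of radius $2\delta$ is at most $C$.*

*Proof.* The function $M_k$ is continuous and nonnegative. It vanishes on the real rays $|\omega|\ge k$ and is harmonic elsewhere, so it is subharmonic. Since $\kappa(\lambda)\ge\kappa(A)$ for $\lambda\le A$, this gives (a).

The identity $(\operatorname{Re}\sqrt w)^2=(|w|+\operatorname{Re}w)/2$ gives $|\operatorname{Im}\zeta|\le M_k(\zeta)\le|\operatorname{Im}\zeta|+k$. With (8), this proves (b). Part (c) follows from (11).

Off the rays,

$$|\nabla M_k|=\frac{|\zeta|}{|k^2-\zeta^2|^{1/2}}\le1+\sqrt{\frac{k}{\operatorname{dist}(\zeta,\{\pm k\})}}.$$

Integrating along segments, we see that $M_k$ oscillates by at most $C(\delta+\sqrt{k\delta})$ on a disc of radius $2\delta$. By the Cauchy–Schwarz inequality, $U_A$ then oscillates by at most $C(A\delta+\sqrt{\delta A\log n})\le C$. □

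**Lemma A.1.3.** *Let $G$ be entire, with $G(\zeta)e^{-A|\operatorname{Im}\zeta|}$ bounded and $|G|\le W$ on $\mathbb R$. Then $|G|\le K_n(A)$ on $\mathbb R$.*

*Proof.* By Lemma A.1.2, the function $\log|G|-U_A$ is subharmonic off $\Sigma$, bounded above, and nonpositive on $\Sigma$. By the maximum principle for functions bounded above, it is nonpositive everywhere. Now use Lemma A.1.2(b). □

For the converse we use Hörmander's theorem [9, Theorem 4.4.2] in the following form. If $U$ is continuous and subharmonic on $\mathbb C$, and $g$ is smooth with compact support, then $\bar\partial h=g$ has a solution with

$$\int_{\mathbb C}|h|^2e^{-U}(1+|\zeta|^2)^{-2}\le\int_{\mathbb C}|g|^2e^{-U}.$$

We write $H^2_\pm$ for the Hardy spaces of the upper and lower half-planes. They consist of the Fourier transforms of $L^2$ functions supported on the positive and negative half-axes, respectively.

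**Lemma A.1.4.** *Let $1/\log n\le A\le\log n$. There is an entire function $F$ such that $F\in H^2_+$, $e^{-iA\zeta}F\in H_-^2$, $F(0)=0$, $|F'(0)|^2\ge K_n(A)/2$, and*

$$|F^{(j)}(\omega)|\le\Lambda(1+|\omega|)^{-2}\sqrt{W(\omega)},\qquad\omega\in\mathbb R,\quad0\le j\le3.\tag{12}$$

*Proof.* Put $A'=A(1-1/\log n)$ and $U=U_{A'}$. Since $\kappa$ is nonincreasing,

$$\int_{A'}^A\kappa\le\frac1{\log n}\int_0^A\kappa\le\frac12 .$$

Hence $e^{U(0)}=K_n(A')\ge K_n(A)/2$.

Take a smooth cutoff $\theta$ that equals $1$ for $|\zeta|\le\delta/2$ and $0$ for $|\zeta|\ge\delta$, with $|\bar\partial\theta|\le C/\delta$. Solve $\bar\partial h=(\bar\partial\theta)/\zeta$ by Hörmander's theorem. Then $F_0=\theta-\zeta h$ is entire and $F_0(0)=1$. By Lemma A.1.2(d),

$$\int_{\mathbb C}|F_0|^2e^{-U}(1+|\zeta|^2)^{-3}\le C\delta^{-2}e^{-U(0)}.$$

The mean-value inequality on discs of radius $\delta$, together with (d), gives

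$$|F_0(\zeta)|^2\le\Lambda(1+|\zeta|)^6e^{U(\zeta)-U(0)}.$$

Let $\gamma=(A-A')/12$, so that $\delta/12\le\gamma\le1$, and define

$$F(\zeta)=e^{U(0)/2}\,\zeta F_0(\zeta)\left(\frac{\sin\gamma\zeta}{\gamma\zeta}\right)^6e^{iA\zeta/2}.$$

The values $F(0)$ and $F'(0)$ are as required, and

$$|F(\zeta)e^{-iA\zeta/2}|\le\Lambda(1+|\zeta|)^{-2}\exp\big\{U(\zeta)/2+6\gamma|\operatorname{Im}\zeta|\big\}.$$

By (b), the last exponent is at most $A|\operatorname{Im}\zeta|/2$. This gives both Hardy-space memberships. Cauchy's estimates on discs of radius $\delta$, with (c) and (d), give (12). □

### A.2. The linearizing transformation

**Proposition A.2.1.** *Let $A\ge0$, let $\Delta$ be a real signed measure on $(-\infty,A]$ with $\|\Delta\|\le1$, and let $p=\Delta*\wp$. If $\int_{-\infty}^0|p|\le\epsilon$, then $|\hat p|^2\le5K_n(A)$ on $\mathbb R$.*

*Proof.* Let $q(u)=\int p(u+t)\,\Delta(dt)$. For $u<-A$, only values of $p$ on the negative half-axis occur in this integral. Hence $\int_{-\infty}^{-A}|q|\le\epsilon$. The transform $\hat q=\hat\wp\,|\hat\Delta|^2$ is even, so $q$ is even, and also $\int_A^\infty|q|\le\epsilon$.

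Put $G(\zeta)=\int_{-A}^Ae^{i\zeta u}q(u)\,du$. On $\mathbb R$ we have $|G-\hat q|\le2\epsilon$, and so $|G|\le\hat\wp+2\epsilon\le3W$. Lemma A.1.3 gives $|G|\le3K_n(A)$. Therefore

$$|\hat p|^2=\hat\wp\,\hat q\le\hat q\le3K_n(A)+2\epsilon\le5K_n(A).\qquad\square$$

**Proposition A.2.2.** *Let $0\le A\le\log n$. There is a function $r$, vanishing on $[0,\infty)$, such that*

$$\|r\|_\infty\le C\log n\,\sqrt{nK_n(A)},\qquad\sup_{t\le A}\big|E\{r(t+\xi)-(t+\xi)_+\}\big|\le C\log n\,\sqrt{K_n(A)}.$$

*Proof.* Let $g(u)=(L-|u-L|)_+$. Then $0\le u_+-g(u)\le2(u-L)_+$. By the tail assumption, we can take $L=C\log n$ so that replacing $u_+$ by $g(u)$ changes the expectation above by at most $1/n$, for every $t\le A$.

The triangle $g$ is a translate of the Fourier transform of a positive measure of mass $L$. Hence $|\int gp|\le L\sup|\hat p|$ for every integrable $p$.

Put $\beta=L\sqrt{5K_n(A)}$. Take any real $\Delta$ on $(-\infty,A]$ with $\|\Delta\|\le1$, and write $p=\Delta*\wp$ and $e=\int_{-\infty}^0|p|$. Applying Proposition A.2.1 to $\Delta/\max\{1,e/\epsilon\}$ gives

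$$\int gp\le\beta+(\beta/\epsilon)\,e.\tag{13}$$

In the space $C_0((-\infty,A])$, consider the convex set of functions $r*\wp$, where $r$ has compact support in $(-\infty,0)$ and $\|r\|_\infty\le\beta/\epsilon$. Suppose that its distance from $g*\wp$ exceeds $\beta$. By the Hahn–Banach theorem and the symmetry of $\wp$, some $\Delta$ with $\|\Delta\|\le1$ then satisfies

$$\int gp>\beta+\sup_r\int rp=\beta+(\beta/\epsilon)\,e.$$

This contradicts (13). Hence some admissible $r$ has $|(r-g)*\wp|\le2\beta$ on $(-\infty,A]$. □

*Proof of the upper bound in Theorem 1.* Take $f(u)=u+r(u)$. Since $z=\tilde z+z_+$ and $r(\tilde z)=r(z)$, the bias of $f(\tilde z)$ is $E\{r(z)-z_+\}$. Clipping does not increase variance, so $\operatorname{std}\{f(\tilde z)\}\le1+\|r\|_\infty$. Proposition A.2.2 now gives $Q_n(f)\le C(\log n)^2K_n(A)$. □

### A.3. Indistinguishable images

**Proposition A.3.1.** *Let $1/\log n\le A\le\log n$. There is a real function $d$, supported on $(-\infty,A]$, such that*

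$$\int d=0,\qquad\int t\,d(t)\,dt\ge\tfrac12\sqrt{K_n(A)},\qquad\int(1+|t|)^6d(t)^2\,dt\le\Lambda,$$

*and $d*\wp=-\epsilon\,d$ almost everywhere on $(-\infty,0)$.*

*Proof.* We first show that $w=\log(\hat\wp+\epsilon)$ and its first four derivatives are bounded by $\Lambda$. For $|\omega|\le1$, we have $\hat\wp\ge e^{-1/2}$, and the derivatives of $\hat\wp$ are bounded by moments of $\xi$. For $|\omega|\ge1$ and $j\le4$,

$$\big|\partial_\omega^je^{-V\omega^2/2}\big|\le C(1+V\omega^2)^je^{-V\omega^2/2}\le C(\log n)^j\big(e^{-V\omega^2/2}+\epsilon\big),$$

as one sees by treating $V\omega^2\le4\log n$ and $V\omega^2>4\log n$ separately. Taking expectations gives $|\hat\wp^{(j)}|\le\Lambda(\hat\wp+\epsilon)$, which proves the claim.

Next, form the spectral factor $P=e^\Theta$, where

$$\Theta(\zeta)=\frac1{2\pi i}\int_{\mathbb R}\left(\frac1{\omega-\zeta}-\frac\omega{1+\omega^2}\right)w(\omega)\,d\omega,\qquad\operatorname{Im}\zeta>0 .$$

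The real part of $\Theta$ is half the Poisson integral of $w$. Thus $P$ and $1/P$ are bounded and analytic in the upper half-plane, and $|P|^2=\hat\wp+\epsilon$ on $\mathbb R$.

For $1\le j\le3$,

$$\Theta^{(j)}(\zeta)=\frac{j!}{2\pi i}\int_{\mathbb R}\frac{w(\omega)\,d\omega}{(\omega-\zeta)^{j+1}}.$$

Split $w$ by a smooth cutoff at distance $1$ from $\operatorname{Re}\zeta$. The far part contributes at most $C\|w\|_\infty$. After $j$ integrations by parts, the near part is the Cauchy integral of a compactly supported function with Lipschitz norm at most $\Lambda$. Hence $\Theta^{(j)}$ is continuous up to $\mathbb R$ and bounded by $\Lambda$.

With $F$ from Lemma A.1.4, define $d$ by $\hat d=F/\overline P$ on $\mathbb R$. The function $1/\overline P$ extends to a bounded analytic function in the lower half-plane. Therefore $e^{-iA\omega}\hat d\in H^2_-$, which means that $d$ is supported on $(-\infty,A]$. Moreover,

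$$(\hat\wp+\epsilon)\,\hat d=FP\in H^2_+,$$

so $d*\wp+\epsilon d$ vanishes on the negative half-axis.

By (12) and $W\le|P|^2$, we have $|\hat d^{(j)}(\omega)|\le\Lambda(1+|\omega|)^{-2}$ for $j\le3$. Plancherel's theorem gives the weighted bound on $d$. Finally, $\hat d(0)=0$ and

$$|\hat d'(0)|^2=\frac{|F'(0)|^2}{1+\epsilon}\ge\frac{K_n(A)}4.$$

Multiply $d$ by a unimodular constant that makes its first moment positive, and take the real part. □

The next lemma is Le Cam's two-point bound.

**Lemma A.3.2.** *Let $\rho_\pm$ be probability laws on $Y$ with variances at most $S^2$ and with means differing by $D>0$. Let $P_\pm$ be the resulting laws of one clipped observation. If $\int(\sqrt{dP_+}-\sqrt{dP_-})^2\le1/(4n)$, then $\sqrt{R_n}\ge D/4-S/\sqrt n$.*

*Proof.* Draw all intensities independently from $\rho_+$, or all from $\rho_-$. The squared Hellinger distance is subadditive over products, so the two laws of the data assign probabilities differing by at most $1/2$ to every event. Under one of the two laws, any given estimator therefore misses the prior mean by at least $D/2$ with probability at least $1/4$. Its root-mean-square error is then at least $D/4$. The root-mean-square distance from $\bar y$ to the prior mean is at most $S/\sqrt n$, and the triangle inequality concludes the proof. □

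*Proof of the lower bound in Theorem 1.* Take $d$ from Proposition A.3.1. Put $N=C_0\|(1+|t|)^3d\|_2\le\Lambda$, with a large constant $C_0$. By the Cauchy–Schwarz inequality, $\int(1+t^2)|d|\le N$.

Let $\rho_0(t)=3(1+|t|)^{-4}$ for $t\le0$, and $\rho_0(t)=0$ otherwise. Define the probability densities

$$\rho_\pm=\left(1-\frac{\|d\|_1}{2N}\right)\rho_0+\frac{|d|\pm d}{2N}.$$

Their variances are at most $C$, and their means differ by at least $\sqrt{K_n(A)}/(2N)$.

The weight of $\rho_0$ is at least $1/2$. Hence both $P_\pm$ have density at least $c(1+|u|)^{-4}$ on $u<0$, and an atom of mass at least $c$ at $0$. Their densities differ by $\epsilon|d|/N$, and their atoms by at most $\epsilon\|d\|_1/N$. Their squared Hellinger distance is therefore at most

$$\frac{C\epsilon^2}{N^2}\left(\int(1+|u|)^4d(u)^2\,du+\|d\|_1^2\right)\le\frac{C}{C_0^2\,n}\le\frac1{4n}.$$

Lemma A.3.2 gives $\sqrt{R_n}\ge\sqrt{K_n(A)}/(8N)-C/\sqrt n$. The last term is of smaller order because $K_n(A)\ge n^{-1/2}$. □

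### A.4. Double clipping and signal-dependent noise

From here on the noise is normal and $\ell=\sqrt{\log n}$. Constants may depend on $\sigma_0$ and on the fixed parameters $\tau,\tau',\eta,w$. We call a quantity *negligible* if it is $O(n^{-2})$ in noise units. We first confine both constructions to a neighborhood of the clipping level.

**Lemma A.4.1.** *Let $0<\tau<1$ and $\eta>0$. There is $C_1$ such that the following hold for large $n$.*

(a) *Some $r$, vanishing outside $[-C_1\ell,0)$, satisfies $\|r\|_\infty\le n^{(1-\Gamma(\tau))/2+\eta}$ and*
$$\sup_{t\le\tau H}\big|E\{r(t+\xi)-(t+\xi)_+\}\big|\le n^{-\Gamma(\tau)/2+\eta}.$$

(b) *Some signed measure $\Delta$ on $[-C_1\ell,\tau H]$ satisfies $\|\Delta\|\le1$, $\Delta(\mathbb R)=0$,*
$$\int t\,\Delta(dt)\ge n^{-\Gamma(\tau)/2-\eta},\qquad\int_{-\infty}^0(\Delta*\phi)^2\le\frac1n .$$

*Proof.* Fix a large $w\ge1$. Put $L=10w\ell$, $\varsigma^2=w^2/(1+w^2)$, and $\chi=1_{[-L,L]}*\phi_w$. Then $1-\chi\le n^{-8}$ on $[-6\ell,6\ell]$, and $\chi\le n^{-8}$ outside $[-2L,2L]$. The product formula for normal densities gives

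$$\chi(u)\phi(u-t)=\int_{-L}^L\phi_{\sqrt{1+w^2}}(t-v)\,\phi_\varsigma\big(u-\varsigma^2t-(1-\varsigma^2)v\big)\,dv=(\mu_t*\phi_\varsigma)(u).\tag{14}$$

Here $\mu_t$ is a positive measure of mass at most $1$, supported below $t_++10\ell/w=t_++5\pi H/w$. For $t\ge-2L$, its support lies above $-2L$. For $t<-2L$, its mass is at most $n^{-8}$ and its support lies in $[t,0]$.

(a) Apply Proposition A.2.2 and (10) to noise of standard deviation $\varsigma$, with intensities up to $(\tau+5\pi/w)H$. Call the resulting function $r_0$. Its bounds have the exponent $\Gamma\big((\tau+5\pi/w)/\varsigma\big)$, which tends to $\Gamma(\tau)$ as $w\to\infty$.

By (14), for $t\le\tau H$ and $z=t+\xi$, the quantity $E\{\chi(z)(r_0(z)-z_+)\}$ is an integral of the biases of $r_0$ against $\mu_t$. It therefore obeys the same bound. Take $r=\chi r_01_{[-2L,0)}$. Both the truncation error and $E\{(1-\chi(z))z_+\}$ are negligible.

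(b) Take $d$ from Proposition A.3.1 with $A=(\varsigma\tau-5\pi/w)H$. Put

$$\Delta'=\int_{-2L}^{A}\mu_t\,d(t)\,dt.$$

This measure is supported on $[-2L,\varsigma\tau H]$ and has norm at most $\Lambda$. By (14), $\Delta'*\phi_\varsigma=\chi\cdot(d*\phi)$, up to a term that is negligible both in $L^2$ and in $L^1$ with weight $1+|u|$.

On $u<0$ we have $|d*\phi|=\epsilon|d|$. On $u>0$, the integral of $(1+u)(1-\chi)|d*\phi|$ is negligible, because $A\le\ell$. Consequently $\|\Delta'*\phi_\varsigma\|_{L^2(-\infty,0)}\le\Lambda\epsilon$, and the mass and first moment of $\Delta'$ are within $\Lambda\epsilon$ of those of $d$. The first moment of $d$ is at least $\frac12n^{-\Gamma(A/H)/2}$, which is much larger than $\Lambda\epsilon$.

Subtract an atom at $0$ to make the mass of $\Delta'$ zero, dilate by $1/\varsigma$, and divide by a suitable $\Lambda$. For $w$ large enough, this gives (b). □

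*Proof of Theorem 2.* It suffices to treat $\tau<1$. Indeed, $R_n$ is nondecreasing in $\tau$, we have $\Gamma(\tau)\to0$ as $\tau\uparrow1$, and the identity transformation always gives $Q_n=O(s_n^2\log n)$.

Let $I=[1-\sqrt{s_n\ell},\,1+\sqrt{s_n\ell}\,]$, and let $\underline\sigma$ and $\bar\sigma$ be the minimum and maximum of $\sigma$ on $I$. Since $s_n\ell\to0$, we have $\bar\sigma/\underline\sigma\to1$ and $|I|/(s_n\ell)\to\infty$.

*Upper bound.* Fix $\tau'\in(\tau,1)$ and take $r$ from Lemma A.4.1(a) for $\tau'$. Put $f_1(u)=\underline\sigma\,r((u-1)/\underline\sigma)$. This function vanishes outside $(0,1)$, so $f_1(\tilde z)=f_1(z)$.

For $y\in Y\cap I$, write $z=y'+\underline\sigma\xi$, where $y'\sim\mathcal N(y,\sigma^2(y)-\underline\sigma^2)$ is independent of $\xi$. The normal variable $t=(y'-1)/\underline\sigma$ has mean at most $(\tau+o(1))H$ and variance $o(1)$. It exceeds $\tau'H$ with probability smaller than any power of $1/n$. On that event the conditional bias is at most $\|r\|_\infty+t+1$ in noise units, so its contribution is negligible. Hence

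$$\big|E\{f_1(\tilde z)-(z-1)_+\}\big|\le Cs_n\,n^{-\Gamma(\tau')/2+\eta}.$$

For $y\in Y\setminus I$, the distance from $y$ to $[1-C_1\ell\underline\sigma,\infty)$ is much larger than $s_n\ell$. Both terms are then negligible, and the same bound holds.

Construct $f_0$ for $(-z)_+$ in the same way at level $0$. Since $z=\tilde z+(z-1)_+-(-z)_+$, the transformation $f(u)=u+f_1(u)-f_0(u)$ satisfies

$$Q_n(f)\le Cs_n^2\,n^{-\Gamma(\tau')+2\eta}.$$

Now let $\tau'\downarrow\tau$ and $\eta\downarrow0$.

*Lower bound.* Fix $\tau'\in(0,\tau)$ and $\eta<1/4$, and take $\Delta$ from Lemma A.4.1(b) for $\tau'$. Let $\rho_0$ be the uniform law on $I_0=[-(C_1+3)\ell,0]$, and put

$$\rho_\pm=\left(1-\tfrac12\|\Delta\|\right)\rho_0+\tfrac12\left(|\Delta|\pm\ell^{-2}\Delta\right).$$

Consider first unit normal noise, clipped from above at $0$. Both laws of the observation have density at least $c/\ell$ on $I_0$, and an atom of mass at least $c/\ell$. Below $I_0$, their densities differ by at most $n^{-4}$ in $L^1$. Their atoms differ by at most $C\ell^{-2}\sqrt{\ell/n}$. Their squared Hellinger distance is thus at most

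$$C\ell^{-3}/n+C\ell^{-2}/n+n^{-4}=o(1/n).$$

We transfer these priors to Model D by a Skorokhod-type embedding. Put $v(t)=\sigma^2(1+\bar\sigma t)/\bar\sigma^2$ when $1+\bar\sigma t\in I$, and extend $v$ continuously by constants. Then $1-\delta_n\le v\le1$, with $\delta_n\to0$. Start a Brownian motion at $B_0\sim\rho_\pm$ and let

$$T=\inf\{u\ge0:\ u+v(B_u)=1\}\le\delta_n .$$

By the strong Markov property, $B_1$ given $B_T$ has law $\mathcal N(B_T,v(B_T))$. Hence the intensity $y=1+\bar\sigma B_T$ and the observation $z=1+\bar\sigma B_1$ follow the heteroskedastic model, while $B_1$ has density exactly $\rho_\pm*\phi$. By optional stopping, $E\{B_T\}=E\{B_0\}$.

Since $T\le\delta_n$, we have $|B_T-B_0|\le(\tau-\tau')H/2$ outside an event whose probability is smaller than any power of $1/n$. Outside that event, $y\in Y\cap I$. On that event, replace $y$ by $1$ and draw $z$ again. This changes the means and the Hellinger distance negligibly.

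Clipping from below cannot increase the Hellinger distance. Lemma A.3.2 therefore applies, with $S\le Cs_n\ell$ and $D\ge cs_n\ell^{-2}n^{-\Gamma(\tau')/2-\eta}$. It gives

$$R_n\ge cs_n^2\,\ell^{-4}\,n^{-\Gamma(\tau')-2\eta}.$$

Now let $\tau'\uparrow\tau$ and $\eta\downarrow0$. □

### A.5. The fitted inverse

*Proof of Theorem 3.* For any $\hat y\in\mathcal V$, orthogonality gives

$$\|\hat y-y\|^2-\|\Pi y-y\|^2=\|\hat y-\Pi y\|^2.\tag{15}$$

The projection $\Pi$ is a direct sum of projections $\Pi_j$ of rank at most $m$, where $\Pi_j$ acts on $X_j$ and depends only on the data outside $X_j$. Let $e=f(\tilde z)-y$. Conditionally on those data, the entries of $e$ on $X_j$ are independent and keep their original laws. Hence

$$E\{\|\Pi_je\|^2\}\le\sum_{x\in X_j}E\{e(x)\}^2+m\max_x\operatorname{var}\{e(x)\}.$$

Summing over $j$ and dividing by $n$ proves the upper bound.

For the lower bound, note that $\mathcal V$ contains the constant images, so the average of $\Pi y$ is $\bar y$. By the Cauchy–Schwarz inequality, the right side of (15) is at least $n(\hat m-\bar y)^2$, where $\hat m$ is the average of $\hat y$. By (4), $\mathcal E(\hat y)\ge R_n$. □
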